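\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Short Proof of Cram\'er Type Moderate Deviations\\ for Independent Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
We give a short, self-contained proof of the moderate deviation theorem of Beknazaryan, Sang and Xiao. It concerns sums of independent centered variables on $\Z^d$ whose cumulant generating functions are analytic and suitably bounded in a common disc. The proof combines a truncated inversion formula with one Taylor expansion at the saddle point. It needs no change of measure and no Berry--Esseen bound, and it treats small and large deviation levels together.\\

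\noindent Keywords: Cram\'er series, moderate deviation, Perron formula, random field, saddle point.\\

\noindent\textit{MSC 2020 subject classification}: 60F10, 60G60, 60E10

\section{Introduction}

This paper is about the proof of Cram\'er type expansions for tail probabilities. The model for such results is due to Cram\'er (1938) and Petrov (1954). Suppose that $S_n$ is a sum of $n$ independent copies of a variable with mean $0$, variance $\sigma^2>0$ and a moment generating function that is finite near the origin. Then, for $0\le x=o(\sqrt n)$,
\[
\frac{P(S_n>x\sigma\sqrt n)}{1-\Phi(x)}=\exp\Big\{\frac{x^3}{\sqrt n}\lambda\Big(\frac{x}{\sqrt n}\Big)\Big\}\Big(1+O\Big(\frac{x+1}{\sqrt n}\Big)\Big),
\]
where $\Phi$ is the standard normal distribution function and $\lambda$ is a power series, the Cram\'er series. For summands with different distributions see Feller (1943) and Petrov (1954, 1975). Statulevi\v{c}ius (1966) obtained the expansion for a single random variable from bounds on its cumulants. Related general results are in Saulis and Statulevi\v{c}ius (1991), Hwang (1996) and F\'eray et al.\ (2016). Beknazaryan, Sang and Xiao (2019) proved the expansion for infinite sums of independent variables indexed by $\Z^d$, under the conditions recalled in Section~\ref{main}, and applied it to linear random fields.

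The standard proof is the conjugate method, which remains the basis of recent work such as Jirak (2026). The most accessible complete treatment we know is that of D\"oring, Jansen and Schubert (2022, Theorem 2.1 and Section 6). The method has four stages:
\begin{enumerate}
\item[(i)] tilt the distribution exponentially and estimate the new variance;
\item[(ii)] prove a Berry--Esseen bound for the tilted distribution, using a smoothing inequality;
\item[(iii)] undo the tilt by an integration by parts;
\item[(iv)] compare the values of the Mills ratio at two nearby points.
\end{enumerate}
Beknazaryan et al.\ (2019) also pass to the limit in the tilted partial sums, invoke Bloch's theorem to obtain the Cram\'er series, and give separate arguments for $x\le1$ and $x>1$. A more direct route is to invert the Laplace transform along a vertical line through the saddle point; see Richter (1957), Lugannani and Rice (1980) and the lattice case in F\'eray et al.\ (2016). That route requires control of the transform on the whole line, or over a full period. Here the hypotheses concern only a disc.

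Our aim is to prove the theorem of Beknazaryan et al.\ (2019), at full strength, by the direct route. Two observations make this short. First, a tail probability equals the inversion integral over a finite segment, up to an error bounded by the transform \emph{on that same segment} (Lemma~\ref{inv}). This replaces stages (ii) and (iii), and its proof is no longer than that of the smoothing inequality alone. Second, we compare the integrand with the \emph{standard} Gaussian, rather than with one of matching variance. The error at a point $z$ then carries a factor $|z|$, which cancels the $1/z$ in the inversion integral. This removes stages (i) and (iv), and the case distinction at $x=1$. From complex analysis we use only the residue theorem, Cauchy's estimates and the analyticity of uniform limits.

The expansions themselves are known, and the contribution of this paper is their proof. Lemma~\ref{inv} is a truncated Perron formula built from familiar ideas. Its weight and half-circle contour are adapted from Newman's (1980) proof of the prime number theorem; see also Korevaar (2003). Bounding an error by a positive kernel with compactly supported Fourier transform is the device behind the Wiener--Ikehara theorem and the inequality of Prawitz (1972). Sharp formulas of the same kind follow from the extremal functions of Graham and Vaaler (1981), as Chirre and Helfgott (2025) show for Dirichlet series; see also Ramar\'e (2016). None of these results is assumed below.

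We write $a\ll b$ or $a=O(b)$ when $|a|\le Cb$ for a constant $C$, which is absolute unless stated otherwise. Section~\ref{main} states the results, Section~\ref{application} specializes them to linear random fields, and Section~\ref{proof} contains the proofs.

\section{Main results}\label{main}

For each $n$, let $X_{nj}$, $j\in\Z^d$, be independent real random variables with mean zero. Assume that for some $H_n>0$,
\[
\E e^{zX_{nj}}=e^{L_{nj}(z)},\qquad |z|<H_n,
\]
where $L_{nj}$ is analytic in this disc and $L_{nj}(0)=0$. The cumulants of $X_{nj}$ are $\gamma_{knj}=L_{nj}^{(k)}(0)$. Assume that $B_n=\sum_j\E X_{nj}^2$ is positive and finite, so that $S_n=\sum_jX_{nj}$ converges in $L^2$. Put
\[
F_n(x)=P\big(S_n<x\sqrt{B_n}\big),\qquad \Delta_n=H_n\sqrt{B_n}.
\]

\begin{theorem}\label{T1}
Suppose that there are numbers $c_{nj}\ge0$ and a constant $A\ge1$ such that
\begin{equation}\label{cond}
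|L_{nj}(z)|\le c_{nj}\quad\text{for }|z|<H_n,\qquad\quad C_n:=\sum_{j\in\Z^d}c_{nj}\le AB_nH_n^2 .
\end{equation}
Then, for $0\le x\le\Delta_n/(384A)$,
\begin{align}
\frac{1-F_n(x)}{1-\Phi(x)}&=\exp\Big\{\frac{x^3}{\Delta_n}\lambda_n\Big(\frac{x}{\Delta_n}\Big)\Big\}\Big(1+O\Big(\frac{x+1}{\Delta_n}\Big)\Big),\label{right}\\
\frac{F_n(-x)}{\Phi(-x)}&=\exp\Big\{-\frac{x^3}{\Delta_n}\lambda_n\Big(-\frac{x}{\Delta_n}\Big)\Big\}\Big(1+O\Big(\frac{x+1}{\Delta_n}\Big)\Big),\label{left}
\end{align}
with implied constants depending only on $A$. The power series $\lambda_n(t)=\sum_{k\ge0}\beta_{kn}t^k$ converges and satisfies $|\lambda_n(t)|\le48A$ for $|t|<1/(192A)$. Apart from the scale factor $H_n^{k+1}$, the coefficient $\beta_{kn}$ depends only on the cumulants of the $X_{nj}$. In particular, $\beta_{0n}=\frac{H_n}{6B_n}\sum_j\gamma_{3nj}$.
\end{theorem}

This contains Theorem 2.1 of Beknazaryan et al.\ (2019), with the same series $\lambda_n$. There it is assumed that $C_n=O(B_nH_n^2)$, $\Delta_n\to\infty$ and $0\le x=o(\Delta_n)$. So for a suitable $A$ and all large $n$, condition \eqref{cond} holds and $x$ lies in our range.

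Independence serves only to compute the transform of $S_n$. The rest is the following statement about one random variable, a form of the theorem of Statulevi\v{c}ius (1966).

\begin{theorem}\label{T2}
Let $\Delta>0$, and let $W$ be a real random variable with $\E e^{zW}=e^{K(z)}$ for $|z|<\Delta$. Suppose that $K$ is analytic in this disc and that
\begin{equation}\label{K}
K(0)=K'(0)=0,\qquad K''(0)=1,\qquad |K'''(z)|\le1/\Delta\quad\text{for }|z|<\Delta .
\end{equation}
Then there is a function $\Lambda$, analytic in $|x|<\Delta/4$ and determined by the cumulants of $W$, with $|\Lambda(x)|\le|x|^3/\Delta$ and $\Lambda'''(0)=K'''(0)$, such that for $0\le x\le\Delta/8$,
\begin{equation}\label{W}
\frac{P(W\ge x)}{1-\Phi(x)}=e^{\Lambda(x)}\Big(1+O\Big(\frac{x+1}{\Delta}\Big)\Big),\qquad
\frac{P(W\le-x)}{\Phi(-x)}=e^{\Lambda(-x)}\Big(1+O\Big(\frac{x+1}{\Delta}\Big)\Big).
\end{equation}
The same formulas hold for $P(W>x)$ and $P(W<-x)$.
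\end{theorem}

\section{Application to linear random fields}\label{application}

Let $\varepsilon_j$, $j\in\Z^d$, be i.i.d.\ with mean zero and variance $\sigma^2>0$. Let $X_j=\sum_ia_i\varepsilon_{j-i}$, where the $a_i$ are real and $\sum_ia_i^2<\infty$. The sum of this field over the cube $\Gamma_n^d=[-n,n]^d\cap\Z^d$ is $\sum_jb_{nj}\varepsilon_j$, with $b_{nj}=\sum_{i\in\Gamma_n^d}a_{i-j}$. It is therefore enough to consider weighted sums of the innovations.

\begin{corollary}\label{C}
Suppose that the cumulant generating function $L$ of $\varepsilon_0$ is analytic, with $|L|\le C$, in the disc $|z|<H$. Let $b_{nj}$ be real numbers with $0<\sum_jb_{nj}^2<\infty$. Then Theorem~\ref{T1} applies to $X_{nj}=b_{nj}\varepsilon_j$, with
\[
H_n=\frac{H}{\max_j|b_{nj}|},\qquad A=\max\Big\{1,\frac{C}{\sigma^2H^2}\Big\}.
\]
\end{corollary}

This is the reduction used by Beknazaryan et al.\ (2019, Section 3). We refer to that paper for estimates of $H_n\sqrt{B_n}$ under short and long memory.

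\section{Proofs}\label{proof}

\noindent\textbf{Proof of Theorem \ref{T2}}

\medskip
\noindent\textbf{Step 1: A truncated inversion formula}

\begin{lemma}\label{inv}
Let $Y$ be a real random variable, let $0<h\le T/2$, and suppose that $M(z)=\E e^{zY}$ is finite at $z=h$. Then
\[
P(Y\ge0)=\frac1{2\pi}\int_{-T}^T\frac{M(h+it)}{h+it}\,dt+O\Big(\frac1T\int_{-T}^T|M(h+it)|\,dt\Big),
\]
and the same holds for $P(Y>0)$.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator of $[0,\infty)$ or of $(0,\infty)$. For real $y$, put
\[
I(y)=\frac1{2\pi i}\int_{h-iT}^{h+iT}e^{zy}\,w(z)\,\frac{dz}{z},\qquad\text{where}\quad w(z)=\frac{T^2+(z-h)^2}{T^2+h^2}.
\]
Close the segment with the left half of the circle $|z-h|=T$ if $\chi(y)=1$, and with the right half if $\chi(y)=0$. The only pole is at $0$, with residue $w(0)=1$, and it is enclosed exactly when $\chi(y)=1$. On the chosen half circle $z=h+Te^{i\theta}$ we have
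\[
|e^{zy}|=e^{hy-T|y\cos\theta|},\qquad|w(z)|\le2|\cos\theta|,\qquad|z|\ge T/2 .
\]
The residue theorem and the bounds $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$ give
\[
|\chi(y)-I(y)|\le\frac4\pi\,e^{hy}\int_0^{\pi/2}e^{-T|y|\sin\theta}\sin\theta\,d\theta\ll\frac{e^{hy}}{1+T^2y^2}.
\]
The function
\[
k(a)=\int_{-1}^1(1-|s|)^2e^{ias}\,ds=\frac{4(a-\sin a)}{a^3},\qquad k(0)=\frac23,
\]
is continuous and positive on the real line, and $a^2k(a)\to4$ as $|a|\to\infty$. Hence $(1+a^2)^{-1}\ll k(a)$, and
\[
|\chi(y)-I(y)|\ll e^{hy}k(Ty)=\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)^2e^{(h+it)y}\,dt .
\]
Put $y=Y$ and take expectations. Fubini's theorem applies because $\E e^{hY}<\infty$, and it yields
\[
\bigg|\E\chi(Y)-\frac1{2\pi}\int_{-T}^TM(h+it)\frac{w(h+it)}{h+it}\,dt\bigg|\ll\frac1T\int_{-T}^T|M(h+it)|\,dt .
\]
Finally, $w$ may be replaced by $1$, since on the segment $\big|\frac{1-w(z)}z\big|=\frac{|2h-z|}{T^2+h^2}\le\frac1T$.
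\end{proof}

\noindent\textbf{Step 2: The saddle point and the Cram\'er series}

\medskip
\noindent Integrating \eqref{K} along radii gives, for $|z|<\Delta$,
\begin{equation}\label{taylor}
|K''(z)-1|\le\frac{|z|}\Delta,\qquad|K'(z)-z|\le\frac{|z|^2}{2\Delta},\qquad\Big|K(z)-\frac{z^2}2\Big|\le\frac{|z|^3}{6\Delta}.
\end{equation}
Let $x$ be complex with $|x|<\Delta/4$. By \eqref{taylor}, the map $z\mapsto x+z-K'(z)$ sends the disc $|z|\le\Delta/2$ into itself and has Lipschitz constant at most $1/2$ there. So $K'(h)=x$ has a unique solution $h=h(x)$ in this disc. It is the uniform limit of the iterates started at $0$, and is therefore analytic in $x$ and real for real $x$. Again by \eqref{taylor},
\begin{equation}\label{h}
|h-x|\le\frac{|h|^2}{2\Delta}\le\frac{|h|}4,\qquad\text{and hence}\qquad|h|\le\frac43|x|.
\end{equation}
Define
\[
\Lambda(x)=K(h)-hx+\frac{x^2}2=\Big(K(h)-\frac{h^2}2\Big)+\frac{(h-x)^2}2 .
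\]
This function is analytic. It is determined by $K$, and thus by the cumulants of $W$. The second expression, with \eqref{taylor} and \eqref{h}, gives $|\Lambda(x)|\le(\frac16+\frac1{16})|h|^3/\Delta\le|x|^3/\Delta$. It also gives $\Lambda'''(0)=K'''(0)$, because $h-x$ vanishes to second order at $x=0$.

\medskip
\noindent\textbf{Step 3: Evaluation of the integral}

\medskip
\noindent Let $0<x\le\Delta/8$. By \eqref{h} we have $0<h\le\Delta/6$, so Lemma~\ref{inv} applies with $Y=W-x$ and $T=\Delta/3$. Here $M(z)=e^{K(z)-zx}$ and $M(h)=e^{\Lambda(x)-x^2/2}$.

Let $|t|\le T$, so that $|h+it|\le\Delta/2$. Since $K'(h)=x$, Taylor's formula at $h$ gives
\[
M(h+it)=M(h)\,e^{-t^2/2+R(t)},\qquad R(t)=t^2\int_0^1(1-s)\big(1-K''(h+ist)\big)\,ds .
\]
By \eqref{taylor},
\[
|R(t)|\le\frac{t^2\,|h+it|}{2\Delta}\le\frac{t^2}4 .
\]
Thus $|M(h+it)|\le M(h)e^{-t^2/4}$, and the error term in Lemma~\ref{inv} is $O(M(h)/\Delta)$. For the main term we use $|e^R-1|\le|R|e^{|R|}$ and \eqref{h}:
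\begin{equation}\label{key}
\bigg|\frac{e^{R(t)}}{h+it}-\frac1{x+it}\bigg|\le\frac{|e^{R(t)}-1|}{|h+it|}+\frac{|h-x|}{hx}\le\frac{t^2e^{t^2/4}+1}{\Delta}.
\end{equation}
Multiply \eqref{key} by $e^{-t^2/2}$ and integrate over $[-T,T]$. The Gaussian integral can then be extended to the whole line at a cost $O(1/T)$, since $|x+it|\ge T$ for $|t|\ge T$. We obtain
\begin{equation}\label{final}
P(W\ge x)=e^{\Lambda(x)-x^2/2}\Big(\psi(x)+O\Big(\frac1\Delta\Big)\Big),\qquad\psi(x)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{-t^2/2}}{x+it}\,dt,
\end{equation}
and likewise for $P(W>x)$. Inserting $(x+it)^{-1}=\int_0^\infty e^{-(x+it)u}\,du$ shows that
\[
\psi(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xu-u^2/2}\,du=e^{x^2/2}\big(1-\Phi(x)\big).
\]
The range $0\le u\le1/(x+1)$ alone gives $1/\psi(x)\ll x+1$. So \eqref{final} is the first formula in \eqref{W}.

The variable $-W$ also satisfies \eqref{K}, with $K(-z)$, $-h(-x)$ and $\Lambda(-x)$ in place of $K(z)$, $h(x)$ and $\Lambda(x)$. This gives the second formula. Letting $x\downarrow0$ shows that $P(W>0)$ and $P(W<0)$ equal $\frac12+O(1/\Delta)$. The same then holds for their complements, which settles $x=0$. \qed

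\bigskip
\noindent\textbf{Proof of Theorem \ref{T1}}

\medskip
\noindent Fix $n$, and put $W=S_n/\sqrt{B_n}$ and $K(z)=\sum_jL_{nj}(z/\sqrt{B_n})$. By \eqref{cond}, the series converges uniformly for $|z|<\Delta_n$. So $K$ is analytic there, with $|K|\le A\Delta_n^2$, $K(0)=K'(0)=0$ and $K''(0)=1$. Cauchy's estimate on circles of radius $\Delta_n/2$ gives $|K'''(z)|\le48A/\Delta_n$ for $|z|<\Delta_n/2$. Hence \eqref{K} holds with $\Delta=\Delta_n/(48A)$.

The partial sums $W_m=\sum_{j\in\Gamma_m^d}X_{nj}/\sqrt{B_n}$ converge to $W$ in probability. For $|z|<\Delta_n/2$, independence and \eqref{cond} give
\[
\E|e^{zW_m}|^2=\E e^{2(\operatorname{Re}z)W_m}\le e^{C_n}.
\]
The variables $e^{zW_m}$ are therefore uniformly integrable, and $\E e^{zW}=\lim_m\E e^{zW_m}=e^{K(z)}$.

Now apply Theorem~\ref{T2}, and define
\[
\lambda_n(t)=\frac{\Lambda(\Delta_nt)}{\Delta_n^2\,t^3},\qquad|t|<\frac1{192A}.
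\]
The bound on $\Lambda$ shows that the singularity at $0$ is removable and that $|\lambda_n|\le48A$. The coefficients are $\beta_{kn}=\Delta_n^{k+1}\Lambda^{(k+3)}(0)/(k+3)!$. They have the stated form because $K^{(\ell)}(0)=B_n^{-\ell/2}\sum_j\gamma_{\ell nj}$ and $\Lambda'''(0)=K'''(0)$. Finally,
\[
\Lambda(\pm x)=\pm\frac{x^3}{\Delta_n}\lambda_n\Big(\pm\frac x{\Delta_n}\Big),\qquad1-F_n(x)=P(W\ge x),\qquad F_n(-x)=P(W<-x),
\]
so Theorem~\ref{T2} gives \eqref{right} and \eqref{left}. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{C}}

\medskip
\noindent Since $L(0)=L'(0)=0$, the maximum principle applied to $L(z)/z^2$ gives $|L(z)|\le C|z|^2/H^2$ for $|z|<H$. So for $|z|<H_n$, the function $L_{nj}(z)=L(b_{nj}z)$ is bounded by $c_{nj}=Cb_{nj}^2H_n^2/H^2$. These numbers sum to $CB_nH_n^2/(\sigma^2H^2)$, and \eqref{cond} follows. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
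\small
\item Beknazaryan, A., Sang, H. and Xiao, Y. (2019). Cram\'er type moderate deviations for random fields. arXiv:1902.02723.
\item Chirre, A. and Helfgott, H. A. (2025). Optimal bounds for sums of non-negative arithmetic functions. arXiv:2512.15709.
\item Cram\'er, H. (1938). Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. \emph{Actualit\'es Sci. Indust.} \textbf{736}, 5--23.
\item D\"oring, H., Jansen, S. and Schubert, K. (2022). The method of cumulants for the normal approximation. \emph{Probab. Surv.} \textbf{19}, 185--270.
\item Feller, W. (1943). Generalization of a probability limit theorem of Cram\'er. \emph{Trans. Amer. Math. Soc.} \textbf{54}, 361--372.
\item F\'eray, V., M\'eliot, P.-L. and Nikeghbali, A. (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer.
\item Graham, S. W. and Vaaler, J. D. (1981). A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.} \textbf{265}, 283--302.
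\item Hwang, H.-K. (1996). Large deviations for combinatorial distributions. I. Central limit theorems. \emph{Ann. Appl. Probab.} \textbf{6}, 297--319.
\item Jirak, M. (2026). Optimal Cram\'er-type moderate deviation principles, optimal transport and weak dependence. arXiv:2612.02925.
\item Korevaar, J. (2003). A Tauberian theorem for Laplace transforms with pseudofunction boundary behavior. arXiv:math/0312104.
\item Lugannani, R. and Rice, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. \emph{Adv. Appl. Probab.} \textbf{12}, 475--490.
\item Newman, D. J. (1980). Simple analytic proof of the prime number theorem. \emph{Amer. Math. Monthly} \textbf{87}, 693--696.
\item Petrov, V. V. (1954). Generalization of Cram\'er's limit theorem (in Russian). \emph{Uspekhi Mat. Nauk} \textbf{9}, no.~4, 195--202.
\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
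\item Prawitz, H. (1972). Limits for a distribution, if the characteristic function is given in a finite domain. \emph{Skand. Aktuarietidskr.} \textbf{55}, 138--154.
\item Ramar\'e, O. (2016). Modified truncated Perron formulae. \emph{Ann. Math. Blaise Pascal} \textbf{23}, 109--128.
\item Richter, W. (1957). Local limit theorems for large deviations. \emph{Theory Probab. Appl.} \textbf{2}, 206--220.
\item Saulis, L. and Statulevi\v{c}ius, V. A. (1991). \emph{Limit Theorems for Large Deviations}. Kluwer.
\item Statulevi\v{c}ius, V. A. (1966). On large deviations. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{6}, 133--144.
\end{list}

\end{document}
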